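# Beating $1/N$ in Large Gaussian Factor Markets: A Sharp Threshold, Short-Sale Limits, and the Size of the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

How far below the best short-sale-constrained Sharpe ratio must the $1/N$ portfolio be before $T$ observations suffice to beat it with high probability? We answer this question, up to constants, for i.i.d. normal returns with an approximate factor covariance matrix, standard regularity bounds, and $\log N$ small relative to $T$. For a fixed short-sale limit, the worst-case threshold is $1/T+\sqrt{\log(1+N/T^2)/T}$. Above it a long-only rule wins, and below it no rule can guarantee much better odds than a coin toss. The known sufficient gap $\sqrt{(\log N)/T}$ therefore improves to $1/T$ when $N=O(T)$, and cannot be improved when $N\ge T^{2+\gamma}$ for a fixed $\gamma>0$. Without factor structure, the threshold is $1/T+N/T^2$ for $N\le T^{7/5}$.

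JEL classification: C13, G11

Keywords: Naive diversification, short-sale constraints, minimax lower bound, factor model

## 1 Introduction

The portfolio of Markowitz (1952) must be estimated, and the estimate often loses to equal weighting (DeMiguel, Garlappi, and Uppal, 2009). One remedy combines the two portfolios (Tu and Zhou, 2011; Yuan and Zhou, 2024). Another restricts short positions (Jagannathan and Ma, 2003; Fan, Zhang, and Yu, 2012).

Tong, Yuan, Zhou, and Zhou (2026), henceforth TYZZ, apply the second remedy to the optimal portfolio in high dimensions. They cap short positions at a fraction $\zeta$ of portfolio value, and bound the Sharpe ratio lost to estimation by a multiple of $(1+2\zeta)^4\sqrt{(\log N)/T}$. Call the difference between the best feasible Sharpe ratio and that of $1/N$ the *gap*. Their portfolio beats $1/N$ with high probability whenever the gap exceeds their bound. But an investor need not come close to the optimum in order to beat a benchmark. A smaller gap might suffice, and a lower bound on estimation error would not rule this out.

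In this paper, we find the smallest gap that suffices. We keep the normality and regularity assumptions of TYZZ, and require that the Sharpe ratio of $1/N$ be bounded below by a positive constant. There are three results.

First, when the covariance matrix has an approximate factor structure, the threshold is of order
$$
\frac1T+(1+\zeta)\sqrt{\frac1T\log\Big(1+\frac{N}{(1+\zeta)^2T^2}\Big)},
$$
as long as this quantity is bounded. The upper bound is attained by an explicit long-only rule that does not observe the factors. The lower bound covers all rules, including those that observe the factors and short without limit. For $N$ proportional to $T$, a gap $\Delta$ can thus be exploited with order $1/\Delta$ observations, whereas the existing guarantee needs more than $1/\Delta^2$.

Second, we determine how much can be gained in the newly covered range. Take a factor market with $N\ge T$ and a fixed $\zeta>0$, and let the gap $\Delta$ lie between the threshold and a small multiple of $T^{-1/2}$. The best guaranteed gain is then of order $T\Delta^2/N$. Throughout this range, no test can reliably detect that $1/N$ is inefficient. An investor can therefore beat a benchmark whose efficiency she cannot reject.

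Third, we remove the factor structure. The threshold rises to $1/T+N/T^2$, provided $N^5\le(1+\zeta)^4T^7$. With unlimited short selling, the threshold vanishes exactly when $N=o(T^3)$ in factor markets, and exactly when $N=o(T^2)$ in general markets.

The closest lower bounds are those of Pav (2014) and Da, Nagel, and Xiu (2024), who limit the *level* of the Sharpe ratio that estimated portfolios attain. Such bounds make the gain over a benchmark small, but allow it to be positive almost always. Our lower bounds concern its *sign*. They rest on a different obstacle: a factor whose premium is too small to sign, and whose loadings are known too imprecisely to hedge.

Section 2 states the problem. Section 3 treats factor markets, and Section 4 general markets. Section 5 compares our arguments with earlier ones, and Section 6 concludes. All proofs are in the appendix.

## 2 The Problem of Beating $1/N$

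Excess returns $r_1,\dots,r_T$ are independent $N(\mu,\Sigma)$ vectors in $\mathbb R^N$. A portfolio $w$ has Sharpe ratio $\theta(w)=w^\top\mu/(w^\top\Sigma w)^{1/2}$, with $\theta(0)=0$. Write $w_0=\mathbf 1/N$ and $\theta_0=\theta(w_0)$. With $w_-$ denoting the negative part of $w$, let
$$
\Omega(\zeta)=\{w:\mathbf 1^\top w_-\le\zeta\,\mathbf 1^\top w\},\qquad L=1+\zeta,\qquad g_\zeta=\max_{w\in\Omega(\zeta)}\theta(w)-\theta_0,
$$
and $\Omega(\infty)=\mathbb R^N$. A *rule* $\widehat w$ is a possibly randomized function of the data. It *beats* $1/N$ when $\theta(\widehat w)>\theta_0$.

Fix $0<c_0\le1/2$, $C_0\ge4$, and an integer $K\ge2$. Let $\mathcal M$ be the class of markets $(\mu,\Sigma)$ such that

(i) $(\mu^\top\Sigma^{-1}\mu)^{1/2}\le C_0$;

(ii) $\max_i\Sigma_{ii}\le C_0$;

(iii) the global minimum variance $(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1}$ is at least $c_0$;

(iv) $\lambda_{\min}(\Sigma)\ge c_0$;

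(v) $\theta_0\ge c_0$.

The first four conditions are those of Theorems 2 and 3 of TYZZ. The class of *factor markets* $\mathcal F\subset\mathcal M$ also satisfies

(vi) at most $K$ eigenvalues of $\Sigma$ exceed $C_0$.

This is an approximate factor structure as in Chamberlain and Rothschild (1983), with factors of any strength. It restricts the covariance matrix only, so pricing errors are allowed.

Following Treynor and Black (1973), we measure assets against the benchmark. Set
$$
\sigma_0^2=w_0^\top\Sigma w_0,\quad \beta=\Sigma w_0/\sigma_0^2,\quad \alpha=\mu-\beta\,w_0^\top\mu,\quad \Gamma=\Sigma-\sigma_0^2\beta\beta^\top .
$$
Then $\alpha^\top w_0=0$, $\Gamma w_0=0$, and $0\preceq\Gamma\preceq\Sigma$.

**Proposition 1.** *There are $c_1,C_1>0$, depending only on $c_0$ and $C_0$, such that every market in $\mathcal M$ has the following properties.*

*(a) If $\theta(w)>\theta_0$, then $w^\top\alpha>0$ and $\theta(w)^2\le\theta_0^2+(w^\top\alpha)^2/w^\top\Gamma w$.*

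*(b) For all $v$, $|v^\top\alpha|\le C_0(v^\top\Gamma v)^{1/2}$. If $\mathbf 1^\top v=0$, then $v^\top\Gamma v\ge c_0\|v\|^2$.*

*(c) If $g_\zeta\ge\Delta>0$, some $d$ satisfies $d^\top\alpha=\Delta$, $d^\top\Gamma d+\|d\|^2\le C_1\Delta$, and $\|d\|_1\le C_1L$.*

*(d) If $\|v\|_1\le c_1$ and $v^\top\alpha\ge C_1v^\top\Gamma v$, then $\theta\big((1-\mathbf 1^\top v)w_0+v\big)\ge\theta_0+c_1v^\top\alpha$.*

By (a) and (d), the task is to find a direction whose true alpha is positive.

## 3 Factor Markets

### 3.1 The Threshold

Define
$$
\psi=\frac1T+L\sqrt{\frac1T\log\Big(1+\frac{N}{L^2T^2}\Big)},\tag{1}
$$
read as $1/T+\sqrt{N/T^3}$ when $\zeta=\infty$.

**Theorem 1.** *For each $\epsilon\in(0,1/2)$ there are $c_*,C_*>0$, depending only on $\epsilon,c_0,C_0,K$, such that the following hold for all $N\ge2$, $T\ge C_*\log N$, and $\zeta\in[0,\infty]$.*

*(a) The long-only rule (4) below beats $1/N$ with probability at least $1-\epsilon$ in every market in $\mathcal F$ with $g_\zeta\ge C_*\psi$.*

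*(b) For every rule, constrained or not, there is a market in $\mathcal F$ with $g_\zeta\ge c_*\min\{\psi,1\}$ in which the rule beats $1/N$ with probability at most $1/2+\epsilon$.*

For fixed finite $\zeta$, there are three regimes.

| Number of assets | Order of the necessary and sufficient gap |
|---|---|
| $N\le T$ | $1/T$ |
| $T\le N\le T^2$ | $\sqrt N/T^{3/2}$ |
| $N\ge T^2$ | $\sqrt{\log(1+N/T^2)/T}$ |

The TYZZ condition thus has the best possible order in $N$ and $T$ when $N\ge T^{2+\gamma}$. It can be weakened by a power of $T$ when $N\le T^{2-\gamma}$. The short-sale limit affects the order of the threshold only when $N$ exceeds $L^2T^2$.

### 3.2 Markets in Which No Rule Wins

Let $p=\lfloor N/2\rfloor$. Define the isometry $J:\mathbb R^p\to\mathbb R^N$ by $Jx=(x,-x)/\sqrt2$, with a zero appended if $N$ is odd. For $a\in\mathbb R^p$, $B\in\mathbb R^{p\times R}$, and $\lambda_f\in\mathbb R^R$, consider
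$$
r_t=\mathbf 1f_{0t}+J(a+Bf_t)+\varepsilon_t,\tag{2}
$$
where $f_{0t}\sim N(1,1)$, $f_t\sim N(\lambda_f,I_R)$, and $\varepsilon_t\sim N(0,I_N)$ are independent. Call $(a,B,\lambda_f)$ *admissible* if the nonzero entries of $a$ have equal absolute values, the rows of $B$ have norm at most 2, and
$$
0<\|a\|\le1,\qquad \|a\|_1\le L,\qquad \|B^\top a\|^2\le2\|a\|^2,\qquad \|\lambda_f\|\le\|a\|/3 .
$$

**Proposition 2.** *In market (2), $\alpha=J(a+B\lambda_f)$ and $w^\top\Gamma w\ge\|J^\top w\|^2$. With admissible parameters, the market belongs to $\mathcal M$, belongs to $\mathcal F$ if $R=1$, and has $g_\zeta\ge\|a\|^2/50$.*

The intuition for the middle regime is as follows. Give $k$ random assets alphas of size $T^{-1/2}$, which creates a gap of order $k/T$. An estimated tilt of unit length collects an alpha of order at most $k/\sqrt{NT}$.

Now add one pervasive factor whose premium is a small multiple of $\pm T^{-1/2}$. The data barely reveal its sign. Its loadings are known only to within $T^{-1/2}$, so every unit tilt keeps an exposure of at least that order. This adds an expected return of order $1/T$ with a random sign. The alphas prevail only if $k\gtrsim\sqrt{N/T}$.

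### 3.3 A Rule That Attains the Threshold

Take two disjoint subsamples of length $\lfloor T/2\rfloor$. In each, regress $r_t$ on a constant and $w_0^\top r_t$, as in Gibbons, Ross, and Shanken (1989). Let $z'$ and $z$ be $\sqrt T$ times the first and second intercept vectors. Express the residuals of the second regression in an orthonormal basis of the orthogonal complement of its regressors. This gives a matrix with $n=\lfloor T/2\rfloor-2$ rows and $N$ columns.

The rule has two inputs, which for factor markets are $M_0=L^2T^2$ and $H=C_0$.

*Step 1: Screen.* Let $M=\min\{N,\lceil M_0\rceil\}$, and let $S$ contain the $M$ assets with the largest $|z_i'|$. Let $X$ be the $n\times M$ residual matrix of these assets.

*Step 2: Hedge.* For a large constant $C_2$, put
$$
\kappa=C_2\big(H+\sqrt{HM/n}\big),\quad \rho=\lambda_{\min}(XX^\top)-n\kappa,\quad A=I-X^\top(XX^\top-\rho I)^{-1}X.\tag{3}
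$$
Set $v_S=Az_S$, and $v_i=0$ outside $S$.

*Step 3: Tilt.* With $c_2=\min\{c_1,1/2,1/(C_0C_1)\}$, hold
$$
\widehat w=(1-\tau\mathbf 1^\top v)w_0+\tau v,\qquad \tau=\frac{c_2}{N\sqrt T\,(1+\|v\|_1)^2}.\tag{4}
$$

Since $\|\tau v\|_1\le1/(2N)$, the portfolio is long-only. The rule uses neither the gap nor the number of factors. For $\rho\ne0$, $A$ is a multiple of $(X^\top X-\rho I)^{-1}$, so a positive $\rho$ acts as a negative ridge penalty. Its useful properties are the following.

**Proposition 3.** *Let $X$ have $n$ independent $N(0,\Gamma)$ rows, where $\Gamma$ is any $M\times M$ covariance matrix with diagonal entries at most $C_0$ and at most $n/100$ eigenvalues above $H>0$. In an eigenbasis, write $\Gamma=\mathrm{diag}(\Lambda,\Psi)$ and $x=(x_1,x_2)$, where $\Lambda$ holds the eigenvalues above $H$. There are $C_2,c,C>0$, depending only on $C_0$, such that for each fixed $x$, with probability at least $1-Ce^{-cn}$,*
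$$
x^\top Ax\ge\frac\kappa{10}\,x^\top(\Gamma+\kappa I)^{-1}x,\qquad x^\top A\Gamma Ax\le20\kappa\,x^\top Ax,\tag{5}
$$
$$
x^\top A\Gamma Ax\le C\big(\kappa^2x_1^\top\Lambda^{-1}x_1+H\|x_2\|^2\big).\tag{6}
$$

Taking $x=\sqrt T\alpha_S$ in (5) bounds the sampling variance of the tilt's alpha by a multiple of its mean. This is what controls its sign.

### 3.4 The Size of the Gain

The step size in (4) is very conservative, and Theorem 1 asserts only that the gain is positive. The next result gives the best order of the gain when $N\ge T$, some shorting is allowed, and the gap is below $T^{-1/2}$.

**Theorem 2.** *Fix $\zeta\in(0,\infty)$ and $\epsilon\in(0,1/2)$. There are $c_*,C_*>0$, depending only on $\zeta,\epsilon,c_0,C_0,K$, with the following property. Suppose that*
$$
N\ge T\ge C_*,\qquad C_*\sqrt{N/T^3}\le\Delta\le c_*/\sqrt T,
$$
*and let $\mathcal F_\Delta$ be the set of markets in $\mathcal F$ with $g_\zeta\ge\Delta$.*

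*(a) A rule that uses $\Delta$ and takes values in $\Omega(\zeta)$ achieves $\theta(\widehat w)-\theta_0\ge c_*T\Delta^2/N$ with probability at least $1-\epsilon$ throughout $\mathcal F_\Delta$.*

*(b) Every rule has $\theta(\widehat w)-\theta_0\le C_*T\Delta^2/N$ with probability at least $1-\epsilon$ in some market of $\mathcal F_\Delta$.*

*(c) Every test of the hypothesis that $1/N$ is efficient, with size $\epsilon'$ over $\mathcal F$, has power at most $\epsilon'+\epsilon$ in some market of $\mathcal F_\Delta$.*

The gain in this range is reliable but necessarily small. There is no conflict between (a) and (c). A test must distinguish a small alpha vector from zero, while a tilt only has to point into the correct half-space when that vector is nonzero.

## 4 Markets without Factor Structure

The estimation bounds of TYZZ do not use condition (vi). For the full class $\mathcal M$, define
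$$
\psi'=\frac1T+L\sqrt{\frac1T\log\Big(1+\frac{N^2}{L^2T^3}\Big)}\ \le\ \frac1T+\frac N{T^2},
$$
with equality when $\zeta=\infty$.

**Theorem 3.** *For each $\epsilon\in(0,1/2)$ there are $c_*,C_*>0$, depending only on $\epsilon,c_0,C_0$, such that the following hold for all $N\ge2$, $T\ge C_*\log N$, and $\zeta\in[0,\infty]$.*

*(a) Rule (4), with $M_0=LT^{3/2}$ and $H=100C_0(1+M/n)$, beats $1/N$ with probability at least $1-\epsilon$ in every market in $\mathcal M$ with $g_\zeta\ge C_*\psi'$.*

*(b) Suppose $N^5\le L^4T^7$. For every rule, there is a market in $\mathcal M$ with $g_\zeta\ge c_*\min\{1/T+N/T^2,1\}$ in which the rule beats $1/N$ with probability at most $1/2+\epsilon$.*

When $\zeta=\infty$, the extra condition in (b) always holds. For fixed finite $\zeta$, the threshold over $\mathcal M$ is determined for $N\le T^{7/5}$. Since $\mathcal F\subset\mathcal M$, Theorems 1(b) and 3(a) also determine it for $N\ge T^{2+\gamma}$. Our bounds for $\mathcal M$ do not match between these ranges.

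## 5 A Comparison

### 5.1 Limits on Estimated Portfolios

Da, Nagel, and Xiu (2024) derive the best feasible Sharpe ratio when alphas are rare and weak. We use a prior of that kind, and Theorem 2(b) adapts their posterior-mean reasoning. The order $T\Delta^2/N$ also appears on squaring the bound of Pav (2014), which covers a restricted class of rules. Theorem 2(c) uses the standard second-moment method (Ingster and Suslina, 2003).

None of these arguments yields Theorem 1(b). With known $\Sigma$, the threshold is of order $1/T$ for every $N$, as we note in Appendices A.4 and A.5. All of its growth with $N$ comes from uncertainty about covariances. To our knowledge, neither this effect nor the thresholds in Theorems 1 and 3 have appeared before.

### 5.2 Negative Regularization

Kobak, Lomond, and Sanchez (2020) and Tsigler and Bartlett (2020) show that negative ridge penalties can reduce prediction error in spiked regression models. The order of our $\kappa$ and the spectral splitting come from the latter paper, and (6) is essentially its bias bound. What we add is (5), which applies to the bilinear form $\alpha^\top Az$. A recent preprint (arXiv:2612.45183) studies signed projections on estimated factor directions in two-sample testing, where the criterion is power.

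Step 1 is marginal screening in the manner of Fan and Lv (2008). We do not assume that alphas are sparse. The short-sale limit itself forces a large gap to show up in large individual alphas.

## 6 Conclusion

In regular Gaussian factor markets, (1) is the order of inefficiency at which $1/N$ can be reliably beaten. For a fixed short-sale limit, it agrees with the estimation bound of TYZZ when $N\ge T^{2+\gamma}$, and is much smaller when $N$ is comparable to $T$. Two questions remain open here. One is the threshold without factor structure for fixed $\zeta$ and $N$ between $T^{7/5}$ and roughly $T^2$. The other is the threshold under exact factor pricing, since our lower bounds use pricing errors.

## A Proofs

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $c_0$ and $C_0$, and may change between lines. The constant $C_*$ is chosen last. In Theorems 1 and 3, the condition $T\ge C_*\log N$ then makes both $1/T$ and $Ne^{-cT}$ as small as needed.

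### A.1 Proof of Proposition 1

With $b=\sigma_0w^\top\beta$,
$$
\theta(w)=\frac{b\theta_0+w^\top\alpha}{\sqrt{b^2+w^\top\Gamma w}}.\tag{7}
$$
Part (a) follows from (7) and the Cauchy–Schwarz inequality.

For (b), the portfolio $v-(v^\top\beta)w_0$ has mean $v^\top\alpha$ and variance $v^\top\Gamma v$, so (i) gives the first claim. If $\mathbf 1^\top v=0$, this portfolio has norm at least $\|v\|$, so (iv) gives the second.

For (c), take $w\in\Omega(\zeta)$ with unit variance and $\theta(w)\ge\theta_0+\Delta$. Then $w^\top\Gamma w=1-b^2\le2(1-b)$, and hence
$$
w^\top\alpha\ge\Delta+(1-b)\theta_0\ge\Delta+\tfrac12c_0\,w^\top\Gamma w .
$$
Put $d=(\Delta/w^\top\alpha)\big(w-(\mathbf 1^\top w)w_0\big)$. Then $d^\top\alpha=\Delta$ and $c_0\|d\|^2\le d^\top\Gamma d\le2\Delta/c_0$. For finite $\zeta$, condition (iii) gives $\|d\|_1\le2\|w\|_1\le2(1+2\zeta)\mathbf 1^\top w\le4L/\sqrt{c_0}$.

For (d), note that $c_0\le\sigma_0^2\le C_0$ and $|\beta_i|\le\sqrt{C_0/c_0}$. For small $c_1$, the tilted portfolio therefore has $b\in[\sigma_0/2,2\sigma_0]$, and the denominator in (7) is bounded. Since $\sqrt{b^2+x}-b\le x/(2b)$,
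$$
\theta(w)-\theta_0\ge\frac{v^\top\alpha-(C_0/\sigma_0)\,v^\top\Gamma v}{\sqrt{b^2+v^\top\Gamma v}} .
$$
Taking $C_1\ge2C_0/\sqrt{c_0}$ and $c_1$ small completes the proof. $\square$

### A.2 Proof of Proposition 2

Here $\mu=\mathbf 1+J(a+B\lambda_f)$, $\Sigma=\mathbf{11}^\top+JBB^\top J^\top+I$, and $J^\top\mathbf 1=0$. Hence $\beta=\mathbf 1$, $\sigma_0^2=1+1/N$, $\theta_0=1/\sigma_0>0.8$, and
$$
\Gamma=JBB^\top J^\top+I-\mathbf{11}^\top/N\succeq JJ^\top .
$$
This proves the first sentence.

Under admissibility, the maximal Sharpe ratio is at most $1+\|a\|+\|\lambda_f\|\le3$, and $\Sigma_{ii}\le4$. The global minimum variance is $1+1/N$, and $\Sigma\succeq I$. At most $R+1$ eigenvalues exceed 1. This gives the class memberships.

Let $a$ have $j$ nonzero entries of size $h$, and let $x$ be the equal-weighted portfolio of the $j$ assets on which $Ja$ is positive. Put $w=(1-t)w_0+tx$ with $t=jh/(4\sqrt2)\le L$. Its weights sum to one and its short positions total at most $(t-1)_+\le\zeta$. Moreover, $J^\top w=a/8$ and $\|w\|^2\le1/N+\|a\|^2/32$. Since $|a^\top B\lambda_f|\le\|a\|^2/2$,
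$$
w^\top\mu\ge1+\|a\|^2/16,\qquad w^\top\Sigma w\le\sigma_0^2\big(1+\|a\|^2/16\big).
$$
Thus $\theta(w)\ge\theta_0\sqrt{1+\|a\|^2/16}\ge\theta_0+\|a\|^2/50$. $\square$

### A.3 Proof of Proposition 3

Work in the eigenbasis. Write $X=(X_1,X_2)$, with $X_1=Z\Lambda^{1/2}$ and $Z$ standard Gaussian; the first block may be empty. Put $\xi=X_2x_2$.

We have $\|\Psi\|\le H$ and $\operatorname{tr}\Psi^2\le C_0HM$. Apply Lemma 1(a) to $Z$, Lemma 1(b) with $Q=\Psi$ and $Q=\Psi^2$, and a $\chi^2_n$ tail bound to $\xi$. For large $C_2\ge16$, with probability at least $1-Ce^{-cn}$,
$$
\tfrac n2I\preceq Z^\top Z\preceq2nI,\qquad \|X_2X_2^\top-(\operatorname{tr}\Psi)I\|\le\tfrac{n\kappa}4,
$$
$$
\|X_2\Psi X_2^\top\|\le n\kappa^2,\qquad \|\xi\|^2\le2nH\|x_2\|^2 .
$$
The rest of the proof is deterministic on this event.

Because $X_1X_1^\top$ is singular and positive semidefinite, $\lambda_{\min}(XX^\top)$ lies between the extreme eigenvalues of $X_2X_2^\top$. So $G=X_2X_2^\top-\rho I$ satisfies $\frac12n\kappa I\preceq G\preceq\frac32n\kappa I$.

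Let $\eta=(XX^\top-\rho I)^{-1}Xx$ and $y=Ax=x-X^\top\eta$. The equation $(X_1X_1^\top+G)\eta=X_1x_1+\xi$ gives $X_1y_1=G\eta-\xi$. Therefore
$$
x_1^\top y_1=\|y_1\|^2+\eta^\top G\eta-\eta^\top\xi,\qquad x_2^\top y_2=\|x_2\|^2-\eta^\top\xi.\tag{8}
$$
Define
$$
P^2=\kappa\,\eta^\top G\eta,\quad P_1^2=\kappa^2x_1^\top\Lambda^{-1}x_1,\quad P_2^2=H\|x_2\|^2,\quad E=\|y_1\|^2+\eta^\top G\eta+\|x_2\|^2 .
$$
As $\xi^\top G^{-1}\xi\le4P_2^2/\kappa$, we have $\kappa|\eta^\top\xi|\le2PP_2$. Using $\kappa\ge16H$,
$$
2|\eta^\top\xi|\le\frac{P^2}{2\kappa}+\frac{8P_2^2}\kappa\le\frac E2 .
$$
Adding the identities in (8) yields $x^\top Ax\ge E/2$.

Next,
$$
y_1^\top\Lambda y_1\le\tfrac2n\|G\eta-\xi\|^2\le6P^2+8P_2^2,\qquad y_2^\top\Psi y_2\le2P_2^2+2n\kappa^2\|\eta\|^2\le2P_2^2+4P^2 .
$$
Hence $y^\top\Gamma y\le10(P^2+P_2^2)\le10\kappa E$, which proves the second inequality in (5).

For the first, write $x=(\Lambda^{1/2}Z^\top\eta,0)+(y_1,x_2)$. Since $\|Z^\top\eta\|^2\le4\eta^\top G\eta/\kappa$,
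$$
\big(x^\top(\Gamma+\kappa I)^{-1}x\big)^{1/2}\le\|Z^\top\eta\|+\sqrt{\frac{\|y_1\|^2+\|x_2\|^2}\kappa}\le\sqrt{\frac{5E}\kappa}.
$$

Finally, the first identity in (8) gives $P^2\le P_1\sqrt{6P^2+8P_2^2}+2PP_2$. Thus $P\le C(P_1+P_2)$, and (6) follows. $\square$

### A.4 Proof of Theorems 1(a) and 3(a)

Put $m=\sqrt T\alpha$ and $D=Tg_\zeta$. Proposition 1(c), with $u=\sqrt Td$, gives
$$
u^\top m=D,\qquad u^\top\Gamma u+\|u\|^2\le C_1D,\qquad \|u\|_1\le C_1L\sqrt T.\tag{9}
$$

The errors $r_t-\alpha-\beta\,w_0^\top r_t$ are $N(0,\Gamma)$ and independent of the benchmark returns. Condition on the latter. Then $z'$, $z$, and the residual matrix are independent, the rows of that matrix are i.i.d. $N(0,\Gamma)$, and
$$
z'\sim N(m,\omega'\Gamma),\qquad z\sim N(m,\omega\Gamma).
$$
Here $\omega=T(1+\widehat\theta_0^2)/\lfloor T/2\rfloor$, where $\widehat\theta_0$ is the benchmark's sample Sharpe ratio in the second subsample, and $\omega'$ is defined likewise. By (i), $\omega,\omega'\le C$ outside an event of probability $Ce^{-cT}$. Assume these bounds from now on.

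Given $S$, Proposition 3 applies to the principal submatrix $\Gamma_S$. In $\mathcal F$, this follows from eigenvalue interlacing and $K\le n/100$. In $\mathcal M$, it follows from $\operatorname{tr}\Gamma_S\le C_0M$.

Let $q=m_S^\top(\Gamma_S+\kappa I)^{-1}m_S$. Given $S$ and $X$, the variable $v^\top m$ has mean $m_S^\top Am_S$ and variance $\omega\,m_S^\top A\Gamma_SAm_S$. By (5) and Chebyshev's inequality,
$$
\mathbb P\big(v^\top m\ge\kappa q/20\mid S\big)\ge1-C/q-Ce^{-cT}.\tag{10}
$$
If $v^\top m\ge1$, then $\tau v^\top\alpha\ge\tau/\sqrt T\ge C_1C_0\tau^2\|v\|_1^2\ge C_1\tau^2v^\top\Gamma v$. Proposition 1(d) then shows that (4) beats $1/N$. As $\kappa\ge1$, it remains to prove that $q\ge cC_*$ with probability at least $1-\epsilon/2$.

*Case $N\le M_0$.* All assets are retained, and (9) gives
$$
q\ge\frac{(u^\top m)^2}{u^\top(\Gamma+\kappa I)u}\ge\frac D{C_1\kappa}.\tag{11}
$$
In $\mathcal F$, $\kappa\le C(1+\sqrt{N/T})\le CT\psi$. In $\mathcal M$, $\kappa\le C(1+N/T)\le CT\psi'$. In both cases $q\ge cC_*$.

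*Case $N>M_0$.* In both classes, $\kappa\le CL\sqrt T$ and $M\ge L\sqrt T$. Set
$$
s=\frac D{2C_1L\sqrt T}\ge\frac{C_*}{2C_1}\sqrt{\log(1+N/M)},\qquad W=\sum_i(|m_i|-s)_+^2 .
$$
From $D\le s\|u\|_1+\|u\|\sqrt W$ and (9), we get $W\ge D/(4C_1)$.

Call asset $i$ *bad* if $|z_i'-m_i|>s/4$, and *good* otherwise. For large $C_*$, each asset is bad with probability at most $2e^{-cs^2}\le\epsilon M/(8N)$. By Markov's inequality, with probability at least $1-\epsilon/2$ there are at most $M/2$ bad assets, and they contribute at most $W/2$ to $W$. On this event we claim that
$$
\sum_{i\in S}(|m_i|-s/4)_+^2\ge cD.\tag{12}
$$
If $S$ contains every good asset with $|m_i|>s$, the sum is at least $W/2$. Otherwise every member of $S$ has $|z_i'|\ge3s/4$, so at least $M/2$ members have $|m_i|\ge s/2$. The sum is then at least $Ms^2/32\ge cD$, since $s\ge1$. This proves (12).

Now put $x=(\Gamma_S+\kappa I)^{-1}m_S$. Then
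$$
m_S=\Gamma_Sx+\kappa x,\qquad q=x^\top\Gamma_Sx+\kappa\|x\|^2,\qquad \|\Gamma_Sx\|_\infty\le\sqrt{C_0q}.
$$
If $\sqrt{C_0q}\le s/4$, then (12) gives $cD\le\kappa^2\|x\|^2\le\kappa q$, so $q\ge cs$. Otherwise $q>s^2/(16C_0)\ge cs$. In either case $q\ge cC_*$. $\square$

*Known covariance.* If $\Sigma$ is known, use the pseudoinverse tilt $v=\Gamma^+z$ in (4). Then $v^\top m$ has mean $m^\top\Gamma^+m\ge D/C_1$, and its variance is $\omega$ times its mean. A gap of $C_*/T$ therefore suffices for every $N$.

### A.5 Proof of Theorem 1(b)

We use markets (2) and let the rule observe all factor realizations. The informative data are $f_t$ and
$$
y_t=J^\top r_t=a+Bf_t+\xi_t,\qquad \xi_t\sim N(0,I_p).
$$
The remaining data are independent of these and have a known law. We regard them as part of the rule's randomization, which we condition on throughout.

By Propositions 1(a) and 2, beating $1/N$ requires
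$$
v^\top(a+B\lambda_f)>0,\qquad v=J^\top\widehat w/\|J^\top\widehat w\|.\tag{13}
$$
If $J^\top\widehat w=0$, the rule does not beat $1/N$, and we let $v$ be any fixed unit vector.

**Step 1: the term $1/T$.** Take $B=0$, $\lambda_f=0$, and $a=\pm(\epsilon/\sqrt T,0,\dots,0)$. Both markets are admissible, share the same $\Sigma$, and have gap at least $\epsilon^2/(50T)$. Their data laws are within $\epsilon$ in total variation, and the two events (13) are disjoint. One of them thus has probability at most $(1+\epsilon)/2$ in its own market.

**Step 2: a premium that cannot be signed.** Let $\delta=\epsilon/100$. Draw $a$ and $B$ independently from priors specified below. Independently, draw $\lambda_f$ uniformly from the sphere of radius $\delta/\sqrt T$ in $\mathbb R^R$.

Let $\mathbb P$ be the joint law of parameters and data. Let $\mathbb P_0$ be the law with the same parameters, but with data generated from $f_t\sim N(0,I_R)$. The two laws are within $\sqrt T\|\lambda_f\|=\delta$ in total variation. Under $\mathbb P_0$, the vector $\lambda_f$ is symmetric and independent of $(v,a,B)$. Hence
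$$
\mathbb P(\widehat w\text{ beats }1/N)\le\tfrac12+\delta+\mathbb P_0\big(|v^\top B\lambda_f|\le|v^\top a|\big).\tag{14}
$$
It suffices to show two things: the last probability is at most $9\delta$, and the parameters are admissible, with the required gap, with probability at least $1-10\delta$. Some such market then has success probability at most $(1/2+10\delta)/(1-10\delta)\le1/2+\epsilon$.

The prior on $a$ has parameters $k$ and $h$, with $\pi=k/p\le1/2$. Its coordinates are independent, equal to $\pm h$ with probability $\pi/2$ each, and zero otherwise. By Chebyshev's inequality, with probability at least $1-4/k$,
$$
kh^2/2\le\|a\|^2\le2kh^2,\qquad \|a\|_1\le2kh.\tag{15}
$$

**Step 3: the prior.** Take $R=1$ and $B=b\sim N(\delta\mathbf 1,I_p/T)$. Set
$$
\ell=\min\Big\{L,\frac{\sqrt N}T\Big\},\quad s^2=\log\Big(1+\frac N{\ell^2T^2}\Big),\quad h=\frac s{\sqrt T},\quad k=\delta^3\min\Big\{\frac\ell h,\frac1{h^2}\Big\}.
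$$
Then $\log2\le s^2\le\log(1+N)$, $e^{s^2}\le2N/(\ell T)^2$, and $\ell h\ge0.8(\psi-1/T)$. Also $k\le2\delta^3\sqrt{N/T}\le p/2$, and $h<\delta^4$ for large $C_*$.

If $k<1/\delta$, then $\ell<\delta^{-4}h<1\le L$. This forces $s^2=\log2$ and $\ell h\le\delta^{-4}/T$, so Step 1 already proves the claim.

Suppose then that $k\ge1/\delta$. We have $\max_i|b_i|\le2$ with probability at least $1-Ne^{-T/2}$. Given the support of $a$, the mean of $(b^\top a)^2$ is $(\delta^2+1/T)\|a\|^2$, so $(b^\top a)^2\le2\|a\|^2$ with probability at least $1-\delta$. Moreover $|\lambda_f|\le h/3$. Together with (15), these facts give admissibility with probability at least $1-6\delta$. On the same event,
$$
g_\zeta\ge kh^2/100=\delta^3\min\{\ell h,1\}/100 .
$$

**Step 4: the unhedged premium outweighs the alphas.** Work under $\mathbb P_0$. Given $a$ and the data, $b$ is Gaussian with covariance $(T+\sum_tf_t^2)^{-1}I$. A normal density is at most half the reciprocal of its standard deviation. Therefore
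$$
\mathbb P_0\Big(|v^\top b\lambda_f|\le\frac{\delta^2}T\Big)=\mathbb P_0\Big(|v^\top b|\le\frac\delta{\sqrt T}\Big)\le\frac\delta{\sqrt T}\,\mathbb E_0\Big(T+\sum_tf_t^2\Big)^{1/2}\le2\delta .
$$
Given $b$ and the data instead, the posterior of $a_i$ depends only on the $i$th coordinate of
$$
z=T^{-1/2}\sum_t(y_t-bf_t)\sim N(\sqrt Ta,I).
$$
The Cauchy–Schwarz inequality and Lemma 2(a) give
$$
\mathbb E_0|v^\top a|\le\Big(\sum_i\mathbb E_0\big[\mathbb E_0(|a_i|\mid z_i)^2\big]\Big)^{1/2}\le kh\sqrt{2e^{s^2}/p}.\tag{16}
$$
Since $N\le3p$ and $kh\le\delta^3\ell$, this is at most $4\delta^3/T$. Hence $\mathbb P_0(|v^\top a|\ge\delta^2/T)\le4\delta$, and the last probability in (14) is at most $6\delta$. Using this construction or that of Step 1, whichever has the larger gap, proves the claim. $\square$

### A.6 Proof of Theorem 2

(a) Use Step 2 of the rule on all $N$ assets, with $H=C_0$, so that $\kappa^2\le CN/T$. By (10) and (11), with probability at least $1-\epsilon/2$,
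$$
v^\top\alpha\ge c\sqrt T\Delta .
$$

Proposition 1(b) gives $m_1^\top\Lambda^{-1}m_1\le C_0^2T$ and $\|m_2\|^2\le C_0^3T$. Apply (6) with $x=z$, which is independent of $X$. Given $\omega\le C$, the right side has expectation at most $C(\kappa^2T+N)\le CN$. So $v^\top\Gamma v\le CN/\epsilon$ with probability at least $1-\epsilon/2$.

Let $\bar v=v-(\mathbf 1^\top v)w_0$, which has the same alpha and residual variance as $v$. By Proposition 1(b), $\|\bar v\|_1\le\sqrt N\|\bar v\|\le CN/\sqrt\epsilon$. Put $t=c_3\sqrt T\Delta/N$. Hold $w_0+t\bar v$ if it lies in $\Omega(\zeta)$, and $w_0$ otherwise. On the two events above,
$$
\|t\bar v\|_1\le\frac{Cc_3}{\sqrt\epsilon},\qquad t\bar v^\top\alpha\ge cc_3\frac{T\Delta^2}N,\qquad t^2\bar v^\top\Gamma\bar v\le\frac{Cc_3^2}\epsilon\,\frac{T\Delta^2}N .
$$
Choose $c_3$ small in terms of $\epsilon$ and $\zeta$. The tilted portfolio is then feasible, and Proposition 1(d) gives the stated gain.

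(b) In (2), take $R=1$, $B=0$, and $\lambda_f=0$. Use the prior on $a$ from Appendix A.5, with $h=T^{-1/2}$ and $k=100T\Delta$. For small $c_*$ and large $C_*$, we have $8/\epsilon\le k\le p/2$. By (15) and Proposition 2, the market lies in $\mathcal F_\Delta$ with probability at least $1-\epsilon/2$.

With $v$ as in (13), Propositions 1(a) and 2 imply $\theta(\widehat w)-\theta_0\le(v^\top a)^2/(2\theta_0)$. Inequality (16), with $s=1$, gives $\mathbb E|v^\top a|\le C\Delta\sqrt{T/N}$. By Markov's inequality, the gain exceeds $C_*T\Delta^2/N$ with average probability at most $\epsilon/2$. In some market of $\mathcal F_\Delta$, this probability is therefore at most $\epsilon$.

(c) At $a=0$, the portfolio $1/N$ is efficient. The $\chi^2$ divergence of the mixture in (b) from this market is
$$
\big(1+\pi^2(\cosh1-1)\big)^p-1\le e^{k^2/p}-1\le e^{Cc_*^2}-1 .
$$
For small $c_*$, the total variation distance is at most $\epsilon/2$. Conditioning the prior on $\mathcal F_\Delta$ adds at most $\epsilon/2$. The average power under the conditioned prior is thus at most $\epsilon'+\epsilon$. $\square$

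### A.7 Proof of Theorem 3(b)

We follow Steps 1 and 2 of Appendix A.5, now with many weak factors. Let $c_4\le1/6$ be a small constant, to be chosen in terms of $\delta$, and put $D=c_4\min\{N/T,T\}$. If $D<1$, then $N<T/c_4$ for large $T$, and Step 1 suffices. So assume $D\ge1$, which implies $N\ge T$.

**The prior.** Let $R=9T$, and let $B$ have i.i.d. $N(0,1/R)$ entries. Set
$$
s=\min\{(T/N)^{1/4},T^{-1/10}\},\qquad h=s/\sqrt T,\qquad k=D/s^2 .
$$
Using $N\le3p$ and $N^5\le L^4T^7$, we obtain $s\le N^{-1/14}$, $k\ge T^{1/5}$, $\pi\le3c_4\le1/2$, and
$$
kh\le c_4\max\big\{(N^5/T^7)^{1/4},(N^5/T^7)^{1/5}\big\}\le c_4L,\qquad \pi s^2\le\frac{3c_4}T,\qquad \sqrt p\,\pi s^4\le\frac{2c_4}{\sqrt T}.\tag{17}
$$
The squared row norms of $B$ are distributed as $\chi^2_R/R$, and so is $\|B^\top a\|^2/\|a\|^2$ for $a\ne0$. On the event (15), $\|a\|^2\ge1/(2T)\ge9\|\lambda_f\|^2$. Hence, with probability at least $1-10\delta$, the parameters are admissible and
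$$
g_\zeta\ge\frac D{100T}=\frac{c_4}{100}\min\{N/T^2,1\}.
$$

**A sufficient statistic.** Work under $\mathbb P_0$, and condition on the $T\times R$ matrix $F$ with rows $f_t^\top$. By Lemma 1(a), $\frac14I\preceq FF^\top/R\preceq\frac94I$ with probability at least $1-\delta$. Assume this, and put
$$
V=I+FF^\top/R,\qquad \nu=\mathbf 1^\top V^{-1}\mathbf 1\in[T/4,T].
$$
The history of coordinate $i$ is $Y_i=a_i\mathbf 1+FB_i+\xi^{(i)}$, where $B_i$ is the $i$th row of $B$ written as a column. The histories are independent, and $Y_i\sim N(a_i\mathbf 1,V)$ given $a_i$. Thus
$$
z_i=\mathbf 1^\top V^{-1}Y_i/\sqrt\nu\sim N(m_i,1),\qquad m=\sqrt\nu\,a,
$$
is sufficient for $a_i$. The nonzero entries of $m$ have size $\sqrt\nu h\le s$. Let $\chi=\pi\nu h^2\le3c_4/T$. We establish three bounds.

*First, the factors cannot be hedged.* The restriction of $B$ to the null space of $F$, which has dimension $8T$, is independent of the data. So $\|B^\top v\|^2$ is at least a $\chi^2_{8T}/(9T)$ variable. With probability at least $1-\delta$,
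$$
\|B^\top v\|^2\ge1/2.\tag{18}
$$

*Second, following the estimated alphas creates factor exposure.* Let $\varphi=F^\top(V-I)^{-1}\mathbf 1/\sqrt\nu$. Since $(V-I)^{-1}\preceq5V^{-1}$, we have $\|\varphi\|^2\le5R$. The covariance of $Y_i-a_i\mathbf 1$ with $B_i^\top\varphi$ is $F\varphi/R=\mathbf 1/\sqrt\nu$. Given $a$ and the data, the coordinates of $B\varphi$ are therefore independent normals with means $z_i-m_i$ and variances at most 5. With probability at least $1-\delta$,
$$
|v^\top(z-m)|\le|v^\top B\varphi|+\sqrt5/\delta\le\sqrt{5R}\,\|B^\top v\|+\sqrt5/\delta.\tag{19}
$$

*Third, nonlinear use of the estimates adds little.* Let $\bar m=\mathbb E_0(m\mid z)$. Lemma 2(c) and (17) give $\mathbb E_0\|\bar m-\chi z\|\le Cc_4/\sqrt T$.

With probability at least $1-1/N$, we have $\max_i|z_i|\le1+2\sqrt{\log N}$, and hence $s\max_i|z_i|\le C$. On this event, Lemma 2(b) bounds the posterior variance of each $m_i$ by $Cc_4/T$. The coordinates are independent under the posterior, so the same bound holds for $v^\top m$. With probability at least $1-3\delta$, it follows that
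$$
|v^\top(m-\chi z)|\le C\delta^{-1}\sqrt{c_4/T}.\tag{20}
$$

**Conclusion.** Insert (18)–(20) into the identity
$$
(1-\chi)\,v^\top m=\chi\,v^\top(z-m)+v^\top(m-\chi z),
$$
and divide by $\sqrt\nu$. This gives
$$
|v^\top a|\le C\delta^{-1}\sqrt{c_4}\,\|B^\top v\|/T .
$$
A coordinate of a uniform unit vector in $\mathbb R^R$ has density at most $\sqrt R/2$. Since $\lambda_f$ is independent of $B^\top v$, with probability at least $1-\delta$,
$$
|v^\top B\lambda_f|\ge\delta^2\|B^\top v\|/(3T).
$$
Choose $c_4$ so that $C\sqrt{c_4}<\delta^3/3$. The last probability in (14) is then at most $7\delta$, and Step 2 of Appendix A.5 completes the proof. $\square$

### A.8 Auxiliary Results

**Lemma 1.** *Let $Z$ be an $n\times j$ matrix of independent standard normals.*

*(a) If $j\le n$, then with probability at least $1-2e^{-t^2/2}$ all singular values of $Z$ lie within $\sqrt j+t$ of $\sqrt n$.*

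*(b) For any $j$ and any $Q\succeq0$, with probability at least $1-2e^{-n}$,*
$$
\|ZQZ^\top-(\operatorname{tr}Q)I\|\le C\big(\sqrt{n\operatorname{tr}Q^2}+n\|Q\|\big).
$$

*Proof.* Part (a) is Theorem II.13 of Davidson and Szarek (2001). For (b), fix a unit vector $x$. By Lemma 1 of Laurent and Massart (2000), $|x^\top ZQZ^\top x-\operatorname{tr}Q|$ exceeds $2\sqrt{t\operatorname{tr}Q^2}+2t\|Q\|$ with probability at most $2e^{-t}$. Take $t=4n$ and a union bound over a $1/4$-net of the sphere with at most $9^n$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. $\square$

**Lemma 2.** *Let $m$ equal $\pm s$ with probability $\pi/2$ each and zero otherwise, where $\pi\le1/2$. Given $m$, let $z\sim N(m,1)$. Then:*

*(a) $\mathbb E\big[\mathbb E(|m|\mid z)^2\big]\le2\pi^2s^2e^{s^2}$;*

*(b) $\mathbb E(m^2\mid z)\le2\pi s^2e^{s|z|}$;*

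*(c) if $s\le1$, then $\mathbb E\big[(\mathbb E(m\mid z)-\pi s^2z)^2\big]\le C\pi^2s^8$.*

*Proof.* Let $\phi$ be the standard normal density, $Q(z)=e^{-s^2/2}\cosh(sz)$, and $q=1-\pi+\pi Q\ge1/2$. Then $z$ has density $q\phi$, and $\mathbb P(m\ne0\mid z)=\pi Q/q$. This gives (b). It also gives (a), because $\int Q^2\phi=\cosh(s^2)$.

For (c), $\mathbb E(m\mid z)=\pi Q'/q$, so the expectation equals
$$
\pi^2\int\frac{\big[Q'-s^2z-\pi s^2z(Q-1)\big]^2}{q}\,\phi .
$$
For $s\le1$, Taylor's theorem gives $|Q-1|\le Cs^2e^{2|z|}$ and $|Q'-s^2z|\le Cs^4e^{2|z|}$. The integral is therefore at most $Cs^8$. $\square$
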